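# A Vote of m ≤ N Classifiers with O(N/√m) Attributes Each Fits Every Consistent Two-Class Table with N Objects – A Bondy-Type Theorem for Decision Bireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single classifier that is exact on a consistent decision table with $N$ objects may need $N-1$ attributes. We ask how much simpler the members of a majority vote can be. We prove that for every consistent table with two decision classes and every $m\le N$, one can construct in polynomial time a correct ensemble of at most $m$ decision bireducts, each with at most $5N/\sqrt m$ attributes. Thus, for $s\le\sqrt N$, reaching $O(N/s)$ attributes costs at most $s^2$ votes, however large the table is. The construction uses only certain rules and one default classifier. Among such ensembles it is optimal up to a factor $O(\sqrt{\log m})$. For arbitrary correct ensembles we prove a worst-case lower bound of order $N/(m^2\log m)^{1/3}$, so for $m\le N$ the best exponent of $m$ lies between $1/2$ and $2/3$. We do not determine it. No exponent above $1/2$ is valid for all $m$. In contrast, $m$ freely weighted members need $\Theta(N/m+\log N)$ attributes in the worst case. With three classes, more than $N/6$ attributes may be needed whatever the number of votes.

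**Keywords:** Decision bireducts · Classifier ensembles · Decision model simplification · Positive regions · Witness sets · Decision forests

## 1 Introduction

A standard argument for ensembles is that many simple models can do the work of a complicated one. In the theory of rough sets, a model is usually called simple if it uses few attributes [11]. For single models the worst case is known exactly. By Bondy's theorem [3], $N$ distinct objects can be discerned by $N-1$ attributes, and some decision tables require all of them. It is natural to ask for the corresponding theorem about a vote of $m$ models.

Ślęzak and Stawicki [12] provided a language for this question. They call an ensemble of decision bireducts correct if every object is covered by more than half of its members. They compare ensembles lexicographically by the cardinalities of their attribute subsets, starting from the largest, and prove that finding the simplest correct ensemble is NP-hard. In that order, any number of additional members is accepted in return for a smaller largest subset. This leaves open how much simplicity can be guaranteed and how many members it costs.

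Several earlier results are related. Kushilevitz, Linial, Rabinovich and Saks [8] showed that an average object can be discerned from all the others by $O(\sqrt N)$ attributes. The partial identification method of Wigderson and Yehudayoff [14] yields rules of logarithmic length with weights $N^{O(\log N)}$. Both statements can be turned into ensembles, but the resulting bounds on the number of votes grow with $N$, even if we only want members with $N/100$ attributes. Trade-offs between the number and the complexity of members have also been studied for the majority function [1, 9] and for conversions of forests into single trees [7]. We are not aware of an earlier bound for all tables in which the number of votes is polynomial in the simplification factor alone.

We prove such a bound. For two decision classes and $m\le N$, a vote of $m$ members with at most $5N/\sqrt m$ attributes each always suffices. The members can be decision trees with that many tests. We also show three limits on improving it. The bound is nearly optimal for ensembles built from positive regions. For arbitrary ensembles, the rate $N/m$, which one would expect from dividing a reduct among the members, is unattainable, although weighted voting attains it. Finally, the exponent $1/2$ cannot be raised in a bound that is to hold for all $m$.

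Section 2 fixes the notation for decision bireducts. Section 3 describes correct ensembles and their cautious variant. Section 4 defines the quantities that we estimate and treats the easier case of unlimited weights. Section 5 contains the main results. Section 6 lists what remains open.

## 2 Decision Bireducts

A decision table is a pair $\mathbb A=(U,A\cup\{d\})$ of finite sets of objects and attributes, where each attribute $a$ is a function $a:U\to V_a$. A subset $B\subseteq A$ splits $U$ into *$B$-classes* of objects with equal values on $B$. The table is *consistent* if $d$ is constant on every $A$-class. In a *two-class* table we take $V_d=\{-1,+1\}$. Conditional attributes may have any number of values. The following notion is taken from [12, 13].

**Definition 1.** *We write $B\Rightarrow_X d$ if any two objects of $X\subseteq U$ that lie in the same $B$-class have the same decision. A pair $(X,B)$ with this property is a decision bireduct if the property fails whenever $B$ is replaced by a proper subset or $X$ by a proper superset.*

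By a *classifier on $B$* we mean a function $h:U\to V_d$ that is constant on $B$-classes. The next lemma lets us work with classifiers instead of bireducts.

**Lemma 1.** *For every bireduct $(X,B)$ there is a classifier on $B$ that agrees with $d$ on $X$. For every classifier $h$ on $B$ one can find in polynomial time a bireduct $(X,B')$ with $B'\subseteq B$ and $X\supseteq\{u:h(u)=d(u)\}$.*

*Proof.* For the first claim, give each $B$-class that meets $X$ the common decision of its objects from $X$, and label the other classes arbitrarily. For the second, start with $X=\{u:h(u)=d(u)\}$, which satisfies $B\Rightarrow_X d$. Delete single attributes and add single objects as long as this property is kept. The final pair is a bireduct. $\square$

We use Bondy's theorem in the following form. Decision trees are binary, and each internal node is a *test* of the form $a(u)=v$.

**Lemma 2.** *Any $k\ge1$ objects from different $A$-classes can be sent to different leaves by a decision tree with $k-1$ tests.*

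*Proof.* If $k>1$, some test splits the objects into two nonempty parts. Apply induction to both parts. $\square$

## 3 Bireduct Ensembles

An ensemble is a finite sequence of bireducts. Repetitions are allowed and are counted, as in [12].

**Definition 2.** *An ensemble $(X_1,B_1),\dots,(X_m,B_m)$ is correct if every $u\in U$ belongs to more than $m/2$ of the sets $X_i$. Its width is $\max_i|B_i|$.*

By Lemma 1, a two-class table has a correct ensemble with $m$ members and width at most $k$ if and only if there are classifiers $h_1,\dots,h_m$, each on at most $k$ attributes, such that
$$d(u)\sum_{i=1}^m h_i(u)\ge1\qquad\text{for all }u\in U.\tag{1}$$

The restriction to two classes is necessary for what follows. Let $3$ divide $N$, take the $N$ unit vectors of $\{0,1\}^N$ as objects, and split them equally among three decisions. All but $|B|$ objects lie in one $B$-class, so every bireduct satisfies $|X|\le N/3+|B|$. In a correct ensemble the average of $|X_i|$ exceeds $N/2$. Hence its width exceeds $N/6$, whatever the number of members.

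Rough-set classifiers are often built from certain rules, i.e., rules without counterexamples in the table. The certain rules over $B$ cover the *positive region* $POS(B)$, which is the union of the $B$-classes on which $d$ is constant [11]. We combine such rules with one default classifier.

**Definition 3.** *A family of attribute subsets $(B_0;B_1,\dots,B_t)$ is cautious if $B_0\Rightarrow_Y d$ for*
$$Y=U\setminus\big(POS(B_1)\cup\dots\cup POS(B_t)\big).$$
*Its width is $\max_{0\le i\le t}|B_i|$.*

In a two-class table, a cautious family gives a correct ensemble with $2t+1$ members and no larger width. For each $i\ge1$, take two classifiers on $B_i$ that agree with $d$ on $POS(B_i)$ and equal $+1$ and $-1$, respectively, elsewhere. Add a classifier on $B_0$ that agrees with $d$ on $Y$. The left side of (1) is then $1$ on $Y$ and at least $2-1$ outside $Y$.

Our lower bounds for correct ensembles use the discriminator argument of [5].

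**Lemma 3.** *In a two-class table, let $f:U\to\mathbb R$ satisfy $d(u)f(u)\ge0$ for all $u$. Suppose that $|\sum_u f(u)h(u)|\le\Delta$ for every classifier $h$ on at most $k$ attributes. Then every correct ensemble with $m$ members and width at most $k$ satisfies $m\Delta\ge\sum_u|f(u)|$.*

*Proof.* Multiply (1) by $|f(u)|$ and sum over $u$. $\square$

## 4 Ensemble Simplicity

We measure simplicity by width, which is the leading term of the order used in [12].

**Definition 4.** *For $N\ge2$ and $m\ge1$, let $w(N,m)$ be the least $k$ such that every consistent two-class table with at most $N$ objects has a correct ensemble of width at most $k$ with at most $m$ members. Define $w_c(N,m)$ in the same way for cautious families with $2t+1\le m$. Define $w_*(N,m)$ in the same way for correct ensembles with at most $m$ different members, each repeated any number of times.*

Thus $w_*\le w\le w_c$, and $w_*$ describes weighted voting. It can be determined up to a constant factor. The rule list in the proof below comes from Blum's conversion of trees into decision lists [2], and a similar halving idea underlies [14]. We add the observation that consecutive rules share most of their attributes.

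**Proposition 1.** *For all $N\ge2$ and $m\ge1$,*
$$\max\Big\{\frac{N-1}{m},\ \lfloor\log_2N\rfloor\Big\}\le w_*(N,m)\le\frac{3N}{m}+\log_2N .$$

*Proof.* Take the zero vector with decision $-1$ and the $N-1$ unit vectors with decision $+1$. Every attribute must be used by some member, which gives the first lower bound. For the second, take the parity function on $\lfloor\log_2N\rfloor$ bits. A classifier that omits a bit has $\sum_u d(u)h(u)=0$, so such classifiers cannot satisfy (1).

For the upper bound, merge indiscernible objects and take a tree from Lemma 2 for all objects. This settles $m=1$, so let $m\ge2$. At every internal node call one child *light*, choosing a child with at most half of the leaves below that node. List the leaves $u_1,u_2,\dots$ in depth-first order, visiting light children first. Let $R_j$ be the conjunction of the test outcomes at those nodes where the path to $u_j$ enters the light child. It has at most $\log_2N$ conditions. The object $u_j$ satisfies $R_j$. If $l>j$, then $u_l$ violates $R_j$ at the lowest common ancestor of $u_j$ and $u_l$. Hence the first rule satisfied by $u_l$ is $R_l$.

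Consider consecutive rules $R_a,\dots,R_b$. A node contributes to them only if its light subtree contains one of $u_a,\dots,u_b$. At most $\log_2N$ light subtrees contain $u_b$. Any other such subtree ends at some $u_j$ with $a\le j<b$, and its node is then the lowest common ancestor of $u_j$ and $u_{j+1}$. So these rules use at most $b-a+\log_2N$ attributes.

Cut the list into $t\le\lfloor m/2\rfloor$ segments of at most $\lceil N/\lfloor m/2\rfloor\rceil$ rules. Let $g_i(u)$ be $d(u_j)$ for the first rule $R_j$ of segment $i$ that $u$ satisfies, and $0$ if there is none. Then $\sum_i2^{t-i}g_i$ has the sign of $d$ on every object. Each $2g_i$ is a sum of two classifiers on at most $3N/m+\log_2N$ attributes. $\square$

With unlimited repetitions one can even find the best width for a given table. This does not contradict [12], where the number of members of each size is minimized as well. The proof uses the Möller–Buchberger way of building a basis degree by degree [10].

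**Proposition 2.** *For a consistent two-class table, a correct ensemble of minimum width can be found in polynomial time, provided that the numbers of repetitions are written in binary.*

*Proof.* Let $F_k\subseteq\mathbb Q^U$ be spanned by the indicators of conjunctions of at most $k$ conditions $a(u)=v$. Suppose that we have a basis of $F_k$ made of such indicators. It has at most $|U|$ elements. These elements and their products with single conditions span $F_{k+1}$, so Gaussian elimination selects a basis of the same kind for $F_{k+1}$.

Every classifier on at most $k$ attributes belongs to $F_k$. So if width $k$ is attainable, some $p\in F_k$ satisfies $d(u)p(u)\ge1$ for all $u$. This is a linear program of polynomial size. Conversely, scale a solution to $p=\sum_jc_j\varphi_j$, with integers $c_j$ and basis indicators $\varphi_j$. Take $|c_j|$ copies of the classifier $\operatorname{sgn}(c_j)(2\varphi_j-1)$ and $|c_j|$ copies of the constant $\operatorname{sgn}(c_j)$. All these classifiers sum to $2p$, so (1) holds. It remains to try $k=0,1,\dots,|A|$. $\square$

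For two classes, small width is therefore always available and easy to find. However, the ensembles constructed above may contain exponentially many votes. We now count every vote.

## 5 Main Results

**Theorem 1.** *For all $N\ge2$ and $1\le m\le N$,*
$$w(N,m)\le w_c(N,m)\le\frac{5N}{\sqrt m}.$$
*The ensemble can be constructed in polynomial time. Moreover, every consistent two-class table with at most $N$ objects is classified exactly by a majority vote of at most $m$ decision trees, each with at most $5N/\sqrt m$ tests.*

The proof starts from an observation of [8]. Once $k$ objects have been discerned from each other, every further object can be confused with at most one of them. We use one separating tree to isolate a whole batch of these objects, so that its cost is paid only once. Some objects may resist isolation, as the zero vector does among the unit vectors. Fewer than $k$ objects will be left, and the default classifier takes care of them.

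*Proof.* Merge indiscernible objects. If $m<5$, one tree from Lemma 2 is enough. Otherwise put
$$k=\big\lceil N\sqrt{5/m}\,\big\rceil,\qquad g=\lfloor k^2/N\rfloor .$$
Then $\sqrt N\le k\le N$. Hence $1\le g\le k$ and $g\ge k^2/(2N)$.

Initially all objects are unmarked. As long as at least $k$ objects are unmarked, perform the following round.

1. Choose $k$ unmarked objects and separate them by a tree with $k-1$ tests.
2. Send all objects of $U$ down this tree, and select the $g$ leaves that receive the fewest. Together they receive at most $gN/k\le k$ objects.
3. Using Lemma 2, extend each selected leaf until its objects lie in different leaves. This adds at most $k-g$ tests.
4. Mark the $g$ chosen objects that reached the selected leaves.

Let $B_i$ be the set of attributes tested in round $i$. The tree has at most $2k-2$ tests, so $|B_i|\le2k-2$. An object marked in this round is the only object of $U$ in its leaf. It is therefore alone in its $B_i$-class and belongs to $POS(B_i)$.

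When the rounds end, fewer than $k$ objects are unmarked. Separate them by one more tree, and let $B_0$ be its set of attributes. If there were $t$ rounds, the family $(B_0;B_1,\dots,B_t)$ is cautious. Its width is at most $2k-2\le2\sqrt5\,N/\sqrt m$. Moreover,
$$t\le\frac Ng\le\frac{2N^2}{k^2}\le\frac{2m}5,$$
so $2t+1\le m$.

For the statement about trees, take two copies of the tree of each round. In both copies, label the leaves of the objects marked in that round with their decisions. Label all other leaves $+1$ in one copy and $-1$ in the other. Add the last tree, labeled with the decisions of the unmarked objects. These $2t+1$ trees satisfy (1). $\square$

The rate in Theorem 1 is slower than the one in Proposition 1. The next theorem shows that a polynomial loss is unavoidable, and that for cautious families the square root is the right answer.

**Theorem 2.** *There is a constant $c>0$ such that for all $N\ge2$ and $m\ge1$,*
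$$\text{(a)}\quad w(N,m)\ge\frac{N}{100\,\big(m^2\ln(em)\big)^{1/3}},\qquad\qquad\text{(b)}\quad w_c(N,m)\ge\frac{cN}{\sqrt{m\ln(em)}} .$$
*Both bounds hold already for tables with binary attributes.*

The hard tables describe sparse transactions, and the task is to recognize those with exactly one item. A member can tell a larger transaction from both the empty one and all the single items only if it sees two of its items. We choose the transactions at random so that this rarely happens, using the usual union bound for expanding graphs [6].

*Proof.* Both widths are at least $1$, so we may assume $N\ge81$. Put $n=\lfloor(N-1)/2\rfloor$. Then $n\ge40$ and $n\ge N/3$. Let $k$ be $w(N,m)$ in part (a) and $w_c(N,m)$ in part (b). We may assume $k\le n$. Put $s=n/k$. It remains to bound $s$ from above.

*The table.* Let $r\le n/2$ be a positive integer, to be fixed later. For each $i\in\{1,\dots,n\}$ choose independently a uniformly random $r$-element set $\Gamma(i)\subseteq\{1,\dots,n\}$. Let $y_j=\{i:j\in\Gamma(i)\}$. We identify subsets of $\{1,\dots,n\}$ with vectors in $\{0,1\}^n$, and attributes with coordinates.

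The objects are the zero vector $o$, the unit vectors $e_1,\dots,e_n$ and the vectors $y_1,\dots,y_n$, with equal vectors merged. Put $d=+1$ on unit vectors and $d=-1$ on all other objects. The table is consistent and has at most $N$ objects.

Fix a set $B$ of $k$ attributes. Reveal the sets $\Gamma(i)$ for $i\in B$ in any fixed order, one element at a time. Call a draw a *repeat* if its value was already drawn for an earlier attribute. Whatever the previous draws were, the next one is a repeat with probability at most
$$\frac{kr}{n-r}\le\frac{2r}{s}.\tag{2}$$
The total number of repeats does not depend on the order. It equals
$$R(B)=\sum_{j=1}^n\max\{|y_j\cap B|-1,\,0\}.$$

*Part (a).* Put $\lambda=\ln(es)$ and $r=\lceil\sqrt{s\lambda}\,\rceil+1$. Then $r\le3\sqrt{s\lambda}$. Also $r\le\sqrt{n\ln(en)}+2\le n/2$, because $n\ge40$. By (2),
$$\mathbb E\,e^{R(B)}\le\Big(1+(e-1)\frac{2r}s\Big)^{kr}\le e^{4kr^2/s}\le e^{36k\lambda}.$$
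Thus $R(B)>37k\lambda$ has probability less than $e^{-k\lambda}$. There are $\binom nk\le e^{k\lambda}$ sets $B$. So we can fix a table in which $R(B)\le37k\lambda$ for all of them.

Writing $\mathbf 1_u$ for the indicator of the object $u$, define
$$f=r\sum_{i=1}^n\mathbf 1_{e_i}-\sum_{j=1}^n\mathbf 1_{y_j}-(r-1)n\,\mathbf 1_o .$$
At most $r$ of the vectors $y_j$ equal a given $e_i$, so $f(e_i)\ge0$. On all other objects $f\le0$. Hence $d\cdot f\ge0$. The values of $f$ sum to zero, and $f(o)\le-(r-1)n$. Therefore $\sum_u|f(u)|\ge2(r-1)n$.

Let $h$ be a classifier on $B$, where we may assume $|B|=k$. Put $\bar h=h-h(o)$. Its values lie in $\{0,2\}$ or in $\{0,-2\}$, and $\bar h(e_i)=0$ for $i\notin B$. Each $i$ belongs to exactly $r$ of the sets $y_j$, so
$$\sum_uf(u)h(u)=\sum_uf(u)\bar h(u)=\sum_{j=1}^n\Big(\sum_{i\in y_j\cap B}\bar h(e_i)-\bar h(y_j)\Big).$$
If $y_j\cap B$ is empty, then $y_j$ agrees with $o$ on $B$. If $y_j\cap B=\{i\}$, then $y_j$ agrees with $e_i$ on $B$. In both cases the $j$-th term is zero. Otherwise its absolute value is at most $2|y_j\cap B|\le4(|y_j\cap B|-1)$. So the whole sum is at most $4R(B)\le148k\lambda$ in absolute value.

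By the definition of $k$, this table has a correct ensemble of width at most $k$ with at most $m$ members. Lemma 3 gives
$$m\ge\frac{2(r-1)n}{148k\lambda}\ge\frac{s^{3/2}}{74\sqrt\lambda}.$$
Since $\lambda\le s$, this implies $s\le74m$, and hence $\lambda\le5.31\ln(em)$. Substituting this back, we obtain $s\le31\,(m^2\ln(em))^{1/3}$. As $k=n/s\ge N/(3s)$, part (a) follows.

*Part (b).* We may assume $s\ge16000$. Put $r=\lfloor s/2000\rfloor$. Then $r\ge8$ and $r\ge s/4000$, and the bound in (2) is at most $10^{-3}$.

Call an attribute $i$ *regular* if $y_j\ne e_i$ for at least half of the indices $j\in\Gamma(i)$. Each $y_j$ equals at most one unit vector, so at most $2n/r$ attributes are not regular.

Suppose that $i$ is regular and $e_i\in POS(B)$. Then $B$ discerns $e_i$ from $o$, so $i\in B$. It also discerns $e_i$ from every $y_j\ne e_i$ with $j\in\Gamma(i)$, because such a $y_j$ has decision $-1$. Hence at least $r/2$ indices $j\in\Gamma(i)$ satisfy $|y_j\cap B|\ge2$.

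Let $z=\lfloor k\ln(2es)/r\rfloor+1$, and fix sets $I\subseteq B$ with $|I|=z$ and $|B|=k$. Reveal the attributes of $B\setminus I$ first and those of $I$ afterwards. If $|y_j\cap B|\ge2$, then at least half of the draws of $j$ made for $I$ are repeats. So if every $i\in I$ is regular and has $e_i\in POS(B)$, then at least $rz/4$ of the $rz$ draws made for $I$ are repeats. By (2), this has probability at most
$$2^{rz}\,(10^{-3})^{rz/4}\le e^{-rz}<(2es)^{-k}.$$
There are at most $(2es)^k$ pairs $(I,B)$. So we can fix a table in which, for every $B$ with $|B|=k$, the region $POS(B)$ contains at most $k\ln(2es)/r$ vectors $e_i$ with regular $i$. The same holds for smaller $B$, because positive regions grow with $B$.

Take a cautious family $(B_0;B_1,\dots,B_t)$ for this table, with width at most $k$ and $2t+1\le m$. Since $k<n$, each of its subsets confuses $o$ with some unit vector. Hence $o\in Y$. As $B_0\Rightarrow_Y d$, no $e_i$ with $i\notin B_0$ belongs to $Y$. So the $t$ positive regions cover at least $n-k-2n/r\ge n/2$ vectors $e_i$ with regular $i$. It follows that
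$$m>2t\ge\frac{nr}{k\ln(2es)}\ge\frac{s^2}{4000\ln(2es)}.$$
This gives first $s\le4000m$ and then $s=O\big(\sqrt{m\ln(em)}\big)$, which proves (b). $\square$

A tree with $k$ tests is a classifier on at most $k$ attributes, so part (a) also applies to decision forests.

Our last result concerns ensembles with many more members than objects, where Theorem 1 does not apply.

**Theorem 3.** *For every integer $D\ge4$ there are infinitely many $N$ such that $w(N,m)>N^{3/D^2}$ for all $m\le N^{2-7/D}$. Consequently, there is no $\alpha>1/2$ for which $w(N,m)=O(N/m^{\alpha}+\log N)$ holds for all $N$ and $m$.*

The table is built from the lattice of subspaces of a finite vector space. Its large Möbius function is classical, and it was used for a related lower bound on inclusion–exclusion formulas in [4].

*Proof.* Let $q$ be a prime. The objects are the linear subspaces $V\subseteq\mathbb F_q^D$. Their number is $N=O(q^{D^2/4})$ for fixed $D$. Each nonzero vector is a binary attribute, which tells whether that vector belongs to $V$. For $V$ of codimension $j$, put
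$$d(V)=(-1)^j,\qquad f(V)=(-1)^jq^{j(j-1)/2}.$$
By the $q$-binomial theorem, every subspace $W$ of codimension $j\ge1$ satisfies
$$\sum_{V\supseteq W}f(V)=\prod_{i=0}^{j-1}(1-q^i)=0.\tag{3}$$

For a subspace $W$ of codimension $j$ and a set $Z$ of at most $q$ vectors, let $S(W,Z)$ be the sum of $f(V)$ over all $V\supseteq W$ that are disjoint from $Z$. We claim that $|S(W,Z)|\le q^j$. This is clear if $j=0$ or if $Z$ meets $W$. Otherwise write $Z=\{z_1,z_2,\dots\}$, and group the subspaces that meet $Z$ by the first $z_i$ they contain. By (3),
$$S(W,Z)=-\sum_iS\big(W+\langle z_i\rangle,\ \{z_1,\dots,z_{i-1}\}\big),$$
and the claim follows by induction on $j$.

Let $|B|\le q$. Every $B$-class has the form $\{V\supseteq W:V\cap(B\setminus W)=\emptyset\}$, where $W$ is spanned by elements of $B$. At most $q^i$ such subspaces $W$ have dimension $i$. By the claim, every classifier $h$ on $B$ satisfies
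$$\Big|\sum_Vf(V)h(V)\Big|\le\sum_{i=0}^Dq^iq^{D-i}=(D+1)q^D.$$
The zero subspace alone contributes $q^{D(D-1)/2}$ to $\sum_V|f(V)|$. By Lemma 3, a correct ensemble of width at most $q$ has at least $q^{D(D-3)/2}/(D+1)$ members. For large $q$ this number exceeds $N^{2-7/D}$, and $q>N^{3/D^2}$. This proves the first statement.

For the second, choose $D$ with $(2-7/D)\alpha\ge1$ and take $m=\lfloor N^{2-7/D}\rfloor$. Then $N/m^\alpha=O(1)$, while $w(N,m)$ grows as a power of $N$. $\square$

## 6 Conclusions

We quantified how much an ensemble can simplify its members. For consistent two-class tables and $m\le N$, a vote of $m$ bireducts or decision trees lowers the worst-case number of attributes from $N-1$ to $O(N/\sqrt m)$, and such a vote can be found in polynomial time. This rate is optimal up to a factor $O(\sqrt{\log m})$ for cautious families. Weighted voting achieves the rate $N/m$, down to logarithmic width, and unweighted voting provably does not. With three classes and a strict majority, no rate of this kind exists.

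Two questions remain. First, our bounds on $w(N,m)$ do not meet: for $m\le N$ the exponent of $m$ is only known to lie between $1/2$ and $2/3$. By Theorem 2(b), raising it above $1/2$ requires going beyond cautious families, for instance by letting members apply uncertain rules whose errors are corrected by others. Second, Theorem 1 stops at width of order $\sqrt N$. We do not know whether polynomially many votes always suffice for width $O(\log N)$. Theorem 3 shows that nearly $N^2$ votes are sometimes necessary.
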